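# CONVERGENCE OF SAA STATIONARY POINTS OF STOCHASTIC MULTIOBJECTIVE PROGRAMS WITH A DEGENERATE VARIATIONAL INEQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation (SAA) of a stochastic multiobjective program constrained by a variational inequality whose feasible set is given by smooth convex expectation constraints. Pang, Meng and Wang obtained convergence of SAA stationary points under linear independence and strict complementarity. We assume instead Slater's condition, local integrability of the data, and a no-abnormal-multiplier condition at the limit point. Almost surely, cluster points then satisfy an explicit first order condition, in which one cone of the classical condition may become a half-space. If the values and gradients of the active constraints have a finite nonsingular covariance matrix wherever linear independence fails, then every solution of this condition is a cluster point of approximately stationary SAA points. The classical condition survives for all data exactly when the active gradients have a general position property that is weaker than linear independence. Finally, under second moments, points that are weakly Pareto optimal for the SAA problem in balls of radius much larger than $(\log\log N/N)^{1/4}$ can converge only to critical points of the true problem. This order is sharp.

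**Key words.** Stochastic programming, multiobjective programming, variational inequality, coderivative, sample average approximation.

## 1. Introduction

This paper concerns the program

$$
\min\ \Phi(z):=\mathbb E[\phi(z,\xi)]\quad\text{s.t.}\quad 0\in\Psi(z)+\mathcal N_\Gamma(y),\quad z=(x,y)\in C. \tag{P}
$$

Here $C\subset\mathbb R^n\times\mathbb R^m$ is closed and convex, $\phi$ has values in $\mathbb R^l$, and $\Psi(z)=\mathbb E[F(z,\xi)]\in\mathbb R^m$. The feasible set of the variational inequality is

$$
\Gamma=\{y: G(y)\in K\},\qquad G(y)=\mathbb E[g(y,\xi)],\qquad K=\mathbb R^q_-\times\{0\}^{p-q}.
$$

The objectives are locally Lipschitz and $F$ is $C^1$. The functions $g_i$ are convex and $C^2$, and they are affine for $i\in L:=\{q+1,\dots,p\}$. We write $\Xi$ for the feasible set of (P).

As an illustration, let a road authority choose tolls $x$ to balance several expected costs, while the flows $y$ form an equilibrium subject to expected capacity constraints. Two links in series with the same mean capacity give active constraints with linearly dependent gradients. Such dependence is common in network models, and sampling perturbs it.

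For independent copies $\xi^1,\xi^2,\dots$ of $\xi$, let $\phi_N,F_N,g_N$ be the averages of $\phi,F,g$ over the first $N$ copies, and put $\Gamma_N=g_N^{-1}(K)$. The SAA problem is

$$
\min\ \phi_N(z)\quad\text{s.t.}\quad 0\in F_N(z)+\mathcal N_{\Gamma_N}(y),\quad z\in C. \tag{P$_N$}
$$

Its feasible set is denoted by $\Xi_N$.

Necessary conditions for deterministic problems of this kind are given by Ye and Zhu [20]. Xu and Ye [19] proved convergence of SAA M-stationary points when the set-valued part of the equilibrium constraint is not sampled. Zhang, Zhang and Pang [21] studied coderivatives of sampled variational inequalities. Building on this, Pang, Meng and Wang [13, Theorem 3.5] proved that cluster points of stationary points of (P$_N$) are stationary for (P). They assume strict complementarity and a rank condition that implies the linear independence constraint qualification (LICQ) for $\Gamma$.

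Recent work deals mainly with the objective. Li, Wang and Chen [9] prove consistency of approximate Pareto stationary points. Tian and Royset show that the subdifferential of the expectation is not always the right limit [17], and give conditions under which it is [18].

We know of no convergence result for stationary points that covers a sampled set $\Gamma_N$ under Slater's condition alone. The obstacle is already visible in the deterministic theory. The coderivative of $\mathcal N_\Gamma$ is known under LICQ [11], and estimates exist under calmness [6] or second order independence conditions [5]. Under the Mangasarian–Fromovitz condition alone, however, it is not determined by the first and second derivatives of $G$ at the point [5].

We show that the almost sure outer limit of the sampled coderivatives is determined by these derivatives when the noise is nondegenerate. All our results assume local integrability and Slater's condition. The statements about cluster points also use the qualification condition (Q) of Section 3.1, which is automatic if $C=X\times\mathbb R^m$ and $\nabla_y\Psi$ is positive definite.

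1. The outer limit is contained in an explicit mapping $\mathcal R_G$, and cluster points of SAA stationary points satisfy the corresponding first order condition. Under a nonsingular covariance assumption, the outer limit equals $\mathcal R_G$, and every solution of the condition is a cluster point of approximately stationary points (Theorem 3.6).
2. The conclusion of [13] holds for all data if and only if the active gradients are in general position. Neither LICQ nor strict complementarity is needed (Theorem 3.7).
3. Under second moments, SAA solutions that are optimal in balls of radius $r_N\gg(\log\log N/N)^{1/4}$ converge only to points that are critical for $\Phi$ on $\Xi$ (Theorem 3.8). No constant multiple of this radius suffices for all problems (Example 4.2).

The first two results contain [13, Theorem 3.5] at interior points of $C$. At boundary points the rank condition of [13] is not sufficient, and a condition involving $C$ is needed (Example 4.3).

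Section 2 collects the variational and probabilistic tools. Section 3 derives the necessary conditions and proves the convergence theorems. Section 4 gives examples.

## 2. Preliminaries

We follow [14]. The symbols $\mathcal N_D$ and $\partial$ denote the limiting normal cone and subdifferential, and $\limsup$ of sets is the Painlevé–Kuratowski outer limit. The coderivative of a mapping $S$ is defined by

$$
w\in D^*S(y,v)(u)\iff (w,-u)\in\mathcal N_{\operatorname{gph}S}(y,v).
$$

Its graph is the set of all such quadruples $(y,v,u,w)$, and we use the same convention for similar mappings. The unit simplex of $\mathbb R^l$ is $\Delta$. A point is *weakly Pareto optimal* on a set if no point of that set is strictly better in every objective.

Call $h:\mathbb R^m\to\mathbb R^p$ *admissible* if its components are convex and $C^2$, and affine for $i\in L$. Put $\Gamma_h=h^{-1}(K)$. We say that $h$ satisfies *Slater's condition* if the gradients $\nabla h_i$, $i\in L$, are linearly independent and some $y^0\in\Gamma_h$ has $h_i(y^0)<0$ for all $i\le q$. In that case convexity gives, at every $y\in\Gamma_h$,

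$$
d\in\mathcal N_K(h(y)),\quad \nabla h(y)^Td=0\quad\Longrightarrow\quad d=0, \tag{1}
$$

and $\mathcal N_{\Gamma_h}(y)=\nabla h(y)^T\mathcal N_K(h(y))$.

**Definition 2.1.** Let $h$ be admissible, $y\in\Gamma_h$ and $u,v\in\mathbb R^m$. Put $a_i=\nabla h_i(y)$ and

$$
I=\{i:h_i(y)=0\},\qquad I^0=\{i\in I:\langle a_i,u\rangle=0\},\qquad I^+=\{i\in I:\langle a_i,u\rangle>0\}.
$$

Let $H_h(y,d)=\sum_i d_i\nabla^2h_i(y)$, and define

$$
\begin{aligned}
\Lambda_h(y,v,u)&=\{d\in\mathcal N_K(h(y)):\ \nabla h(y)^Td=v,\ \ L\cup\operatorname{supp}d\subset I^0\},\\
T_h(y,u)&=\operatorname{span}\{a_i:i\in I^0\}+\operatorname{cone}\{a_i:i\in I^+\},\\
T^\sharp_h(y,u)&=\begin{cases}T_h(y,u)&\text{if }(a_i)_{i\in I^0}\text{ is linearly independent},\\ \{\zeta:\langle\zeta,u\rangle\ge0\}&\text{otherwise.}\end{cases}
\end{aligned}
$$

Finally, set

$$
\begin{aligned}
\mathcal M_h(y,v)(u)&=\{H_h(y,d)u: d\in\Lambda_h(y,v,u)\}+T_h(y,u),\\
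\mathcal R_h(y,v)(u)&=\{H_h(y,d)u: d\in\Lambda_h(y,v,u)\}+T^\sharp_h(y,u).
\end{aligned}
$$

Computing $D^*\mathcal N_K$ coordinatewise shows that $\mathcal M_h(y,v)(u)$ is the union, over all multipliers $d$ of $v$, of

$$
H_h(y,d)u+\nabla h(y)^TD^*\mathcal N_K(h(y),d)(\nabla h(y)u).
$$

This is the expression used in [13, (8) and (20)].

We always have $\mathcal M_h\subset\mathcal R_h$. Since $H_h(y,d)$ is positive semidefinite, every $w\in\mathcal R_h(y,v)(u)$ satisfies $\langle w,u\rangle\ge0$. If LICQ holds at $y$, that is, if $(a_i)_{i\in I}$ is linearly independent, then the second order chain rule [11, 6] gives

$$
D^*\mathcal N_{\Gamma_h}(y,v)=\mathcal M_h(y,v)=\mathcal R_h(y,v). \tag{2}
$$

The split between independent and dependent gradients resembles the one in Kojima's theory of strong stability [7].

In the next two lemmas, $h^k$ and $h$ are admissible, $h$ satisfies Slater's condition, and $h^k\to h$ in $C^2$ on bounded sets. The first is a standard Hölder estimate for projections; compare [2].

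**Lemma 2.2.** *For large $k$, $h^k$ satisfies Slater's condition. For each bounded set $W$ there are a ball $D$ and a constant $c$ such that, for large $k$,*

$$
\sup_{s\in W}\|P_{\Gamma_{h^k}}(s)-P_{\Gamma_h}(s)\|^2\le c\,\sup_D\|h^k-h\|.
$$

*In particular, $\operatorname{gph}\mathcal N_{\Gamma_{h^k}}\to\operatorname{gph}\mathcal N_{\Gamma_h}$.*

*Proof.* Write $h^\infty=h$, and let $c$ denote constants independent of $k$. Let $\pi_k$ be the projection onto the affine set $\{h^k_L=0\}$. For large $k\le\infty$ we have $\|\pi_k(y)-y\|\le c\|h^k_L(y)\|$. Hence $y^0_k:=\pi_k(y^0)\to y^0$, and $h_i^k(y^0_k)\le-\sigma<0$ for $i\le q$ and some fixed $\sigma$. This gives Slater's condition and shows that all the projections of $W$ lie in one ball $D$.

Put $\delta=\sup_D\|h^k-h\|$ and take $y\in\Gamma_h\cap D$. Then $\|\pi_k(y)-y\|\le c\delta$ and $h_i^k(\pi_k(y))\le c\delta$ for $i\le q$. By convexity, $(1-\theta)\pi_k(y)+\theta y_k^0\in\Gamma_{h^k}$ for $\theta=c\delta/\sigma$. Thus $\operatorname{dist}(y,\Gamma_{h^k})\le c\delta$. The same argument applies with $h$ and $h^k$ exchanged.

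For $y=P_{\Gamma_h}(s)$ and $y'=P_{\Gamma_{h^k}}(s)$, the projection inequalities now give

$$
\|y-y'\|^2=\langle s-y,y'-y\rangle+\langle s-y',y-y'\rangle\le\|s-y\|\operatorname{dist}(y',\Gamma_h)+\|s-y'\|\operatorname{dist}(y,\Gamma_{h^k})\le c\delta .
$$

The last assertion follows from $\operatorname{gph}\mathcal N_{\Gamma_h}=\{(P_{\Gamma_h}(s),s-P_{\Gamma_h}(s)):s\in\mathbb R^m\}$. ∎

**Lemma 2.3.** *One has $\limsup_k\operatorname{gph}\mathcal R_{h^k}\subset\operatorname{gph}\mathcal R_h$.*

*Proof.* Let $(y_k,v_k,u_k,w_k)\to(y,v,u,w)$, where

$$
w_k=H_{h^k}(y_k,d^k)u_k+\zeta_k,\qquad d^k\in\Lambda_{h^k}(y_k,v_k,u_k),\qquad \zeta_k\in T^\sharp_{h^k}(y_k,u_k).
$$

Then $y\in\Gamma_h$, and $(d^k)$ is bounded by (1). Pass to a subsequence along which $d^k\to d$, $\zeta_k\to\zeta$, and the index sets $I^0,I^+$ of $(h^k,y_k,u_k)$ equal fixed sets $J_0,J_+$.

From now on $a_i,I^0,I^+$ refer to $(h,y,u)$. We have $J_0\subset I^0$, $J_+\subset I^0\cup I^+$, $d\in\Lambda_h(y,v,u)$ and $\langle\zeta,u\rangle\ge0$. If $(a_i)_{i\in I^0}$ is dependent, the proof is complete.

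Otherwise $(\nabla h^k_i(y_k))_{i\in J_0}$ is independent for large $k$. Therefore

$$
\zeta_k=\sum_{i\in J_0\cup J_+}\eta_i^k\nabla h_i^k(y_k),\qquad \eta_i^k\ge0\ \ (i\in J_+).
$$

If $(\eta^k)$ were unbounded, a normalized limit $\bar\eta\ne0$ would satisfy $\sum\bar\eta_ia_i=0$. Taking the inner product with $u$ gives $\bar\eta_i=0$ on $I^+$. Then $\bar\eta$ is supported in $I^0$, contrary to independence. Hence $(\eta^k)$ is bounded and $\zeta\in T_h(y,u)$. ∎

**Proposition 2.4.** *If $h$ is admissible and satisfies Slater's condition, then $D^*\mathcal N_{\Gamma_h}\subset\mathcal R_h$.*

*Proof.* Mollification gives admissible $C^\infty$ maps $\tilde h^k\to h$ in $C^2$ on bounded sets. By Sard's theorem there are vectors $b^k\to0$ such that $b^k_J$ is a regular value of $\tilde h^k_J$ for every nonempty index set $J$. Then $h^k=\tilde h^k-b^k$ satisfies LICQ at all its feasible points.

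When closed sets converge, each limiting normal to the limit set is a subsequential limit of normals to the approximating sets [14, Exercise 6.18]. Apply this to the graphs in Lemma 2.2, and then use (2) and Lemma 2.3. ∎

The converse part of the main theorem needs one coordinate of a random walk to stay bounded while the others take prescribed values on the scale $\sqrt N$.

**Lemma 2.5.** *Let $(X_N,Y_N)$ be a random walk in $\mathbb R\times\mathbb R^k$ whose steps have mean zero and a finite nonsingular covariance matrix. There is a constant $b$ such that, for every nonempty open $O\subset\mathbb R^k$, almost surely*

$$
|X_N|\le b\quad\text{and}\quad Y_N/\sqrt N\in O\qquad\text{for infinitely many }N.
$$

*Proof.* For $a\ge0$ let $\tau_a=\min\{j\ge1:X_j>a\}$. The ladder height $\chi=X_{\tau_0}$ has finite mean, since the steps are centered with finite variance [4, Section XVIII.5]. Its renewal measure $\nu$ gives mass at most $\nu([0,1])<\infty$ to each unit interval. Hence

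$$
\mathbb P(X_{\tau_a}-a>b)=\int_{[0,a]}\mathbb P(\chi>a-s+b)\,\nu(ds)\le\nu([0,1])\sum_{j\ge0}\mathbb P(\chi>b+j).
$$

Fix $b$ so that the right side is at most $1/4$. This choice depends on neither $a$ nor $O$.

Take an open ball $B(c,3r)\subset O$. By Kolmogorov's inequality there is $\epsilon>0$ with $\epsilon\|c\|\le r$ and

$$
\mathbb P\Big(\max_{j\le\epsilon n}\|Y_j\|>r\sqrt n\Big)\le\tfrac14\quad\text{for all }n.
$$

By Donsker's theorem there is $\delta>0$ with $\mathbb P(\tau_{\delta\sqrt n}>\epsilon n)\le1/4$ for large $n$. By the central limit theorem, the probability of

$$
A_n=\{-\delta\sqrt n<X_n<0,\ \ Y_n/\sqrt n\in B(c,r)\}
$$

tends to some $\pi>0$.

Let $N$ be the first time after $n$ at which $X_N>0$. By the Markov property, conditionally on $A_n$, with probability at least $1/4$ we have

$$
N\le(1+\epsilon)n,\qquad X_N\le b,\qquad \|Y_N-Y_n\|\le r\sqrt n.
$$

These bounds imply $\|Y_N/\sqrt N-c\|<2r+\epsilon\|c\|\le3r$. So, for every large $n$, the required event occurs at some $N\ge n$ with probability at least $\pi/5$. It therefore occurs infinitely often with positive probability, and the Hewitt–Savage zero–one law finishes the proof. ∎

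## 3. Asymptotic behavior of stationary points

The following two assumptions hold throughout this section.

**Assumption 3.1.** The data are measurable in $\xi$. For each $\xi$, $\phi(\cdot,\xi)$ is locally Lipschitz, $F(\cdot,\xi)$ is $C^1$, and $g(\cdot,\xi)$ is admissible. On each ball, an integrable function $\kappa(\xi)$ bounds the Lipschitz constant of $\phi$ and the norms of $\phi,F,\nabla F,g,\nabla g,\nabla^2g$.

**Assumption 3.2.** The map $G$ satisfies Slater's condition.

By the uniform law of large numbers [15, Chapter 7], there is an event $\Omega_0$ of probability one on which, on bounded sets, $\phi_N\to\Phi$ uniformly, $F_N\to\Psi$ in $C^1$, and $g_N\to G$ in $C^2$. The index $N=\infty$ refers to the true data.

For $\mu\in\Delta$ define

$$
\mathcal E(z,\mu)=\mathbb E\big[\operatorname{conv}\partial\langle\mu,\phi(\cdot,\xi)\rangle(z)\big],\qquad \mathcal E_N(z,\mu)=\frac1N\sum_{k=1}^N\partial\langle\mu,\phi(\cdot,\xi^k)\rangle(z).
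$$

In the nonatomic case considered in [13], the convex hull can be omitted.

### 3.1. First order condition for the original problem

A point $z=(x,y)\in\Xi$ is *R-stationary* if there are $\mu\in\Delta$ and $u,w\in\mathbb R^m$ with

$$
0\in\mathcal E(z,\mu)+\nabla\Psi(z)^Tu+(0,w)+\mathcal N_C(z),\qquad w\in\mathcal R_G(y,-\Psi(z))(u). \tag{3}
$$

The set of these points is denoted by $S_{\mathcal R}$. The point is *M-stationary* if (3) holds with $\mathcal M_G$ in place of $\mathcal R_G$; this is condition (8) of [13]. It is *critical* if

$$
0\in\partial\langle\mu,\Phi\rangle(z)+\mathcal N_\Xi(z)\quad\text{for some }\mu\in\Delta.
$$

Our qualification condition at $z\in\Xi$ is

$$
\left.\begin{array}{l}0\in\nabla\Psi(z)^Tu+(0,w)+\mathcal N_C(z)\\ w\in\mathcal R_G(y,-\Psi(z))(u)\end{array}\right\}\ \Longrightarrow\ (u,w)=0. \tag{Q}
$$

Under LICQ this is the usual no-abnormal-multiplier condition. It holds in each of the following cases, and the first two do not require LICQ.

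- $C=X\times\mathbb R^m$ and $\nabla_y\Psi(z)$ is positive definite. Indeed, $0\le\langle w,u\rangle=-\langle u,\nabla_y\Psi(z)u\rangle$ forces $u=0$, and then $w=0$.
- $z\in\operatorname{int}C$ and $\nabla_x\Psi(z)$ is surjective.
- $z\in\operatorname{int}C$ and [13, Assumption 3.3] holds. That assumption says that the rows of $\nabla_z(\Psi+\nabla G^Td)$ and the vectors $(0,\nabla G_i(y))$, $i\in I$, are linearly independent. Then LICQ holds, and the premise of (Q) is a vanishing linear combination of these vectors.

**Theorem 3.1.** *Every local weakly Pareto solution of (P) is critical. Every critical point at which (Q) holds is R-stationary.*

*Proof.* A local weakly Pareto solution $\bar z$ locally minimizes $\max_j(\Phi_j(z)-\Phi_j(\bar z))$ over $\Xi$. Fermat's rule and the chain rule [14, Theorem 10.49] show that it is critical.

Next, $\Xi=\{z\in C:(y,-\Psi(z))\in\operatorname{gph}\mathcal N_\Gamma\}$. By Proposition 2.4, (Q) implies the qualification condition of [14, Theorem 6.14]. Hence

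$$
\mathcal N_\Xi(\bar z)\subset\{\nabla\Psi(\bar z)^Tu+(0,w):w\in D^*\mathcal N_\Gamma(\bar y,-\Psi(\bar z))(u)\}+\mathcal N_C(\bar z).
$$

Apply Proposition 2.4 again, together with $\partial\langle\mu,\Phi\rangle(\bar z)\subset\mathcal E(\bar z,\mu)$ [3, Theorem 2.7.2]. ∎

### 3.2. First order condition for the SAA problem

Let $\mathcal Q_N$ be one of $D^*\mathcal N_{\Gamma_N}$, $\mathcal M_{g_N}$ and $\mathcal R_{g_N}$, the same choice for all $N$. A point $z=(x,y)\in C$ is *$\epsilon$-stationary* for (P$_N$) if there are $\mu\in\Delta$ and $(y',v,u,w)\in\operatorname{gph}\mathcal Q_N$ with

$$
\|(y',v)-(y,-F_N(z))\|\le\epsilon,\qquad \operatorname{dist}\big(0,\ \mathcal E_N(z,\mu)+\nabla F_N(z)^Tu+(0,w)+\mathcal N_C(z)\big)\le\epsilon. \tag{4}
$$

This is the usual form of approximate stationarity; compare [10]. For $\epsilon=0$ and $\mathcal Q_N=\mathcal M_{g_N}$ it is condition (20) of [13]. We also put

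$$
\theta_N(z)=\operatorname{dist}\big((y,-F_N(z)),\operatorname{gph}\mathcal N_{\Gamma_N}\big).
$$

**Lemma 3.2.** *On $\Omega_0$, let (Q) hold at $\bar z\in\Xi$. There are $\gamma>0$, $N_0$, and neighborhoods $U$ of $\bar z$ and $W$ of $(\bar y,-\Psi(\bar z))$ such that, for $N_0\le N\le\infty$ and $z\in C\cap U$:*

*(i) if $(y',v)\in W$ and $w\in\mathcal R_{g_N}(y',v)(u)$, then*

$$
\operatorname{dist}\big(0,\nabla F_N(z)^Tu+(0,w)+\mathcal N_C(z)\big)\ge\gamma\|(u,w)\|;
$$

*(ii) $\operatorname{dist}(z,\Xi_N)\le2\gamma^{-1}\theta_N(z)$.*

*Proof.* If (i) failed, homogeneity would give $N_k\ge k$ (possibly infinite), $z_k\to\bar z$, $(y'_k,v_k)\to(\bar y,-\Psi(\bar z))$ and unit vectors $(u_k,w_k)$ for which the distance tends to zero. By Lemma 2.3 and the closedness of $\operatorname{gph}\mathcal N_C$, a limit of $(u_k,w_k)$ would violate (Q).

For (ii), the functions $\theta_N$ are uniformly Lipschitz near $\bar z$, and $\theta_N(\bar z)\to0$ by Lemma 2.2. Thus $\theta_N(z)$ is as small as we wish for $z$ near $\bar z$ and $N$ large. Fix such a point $z\in C$, and let $z_1$ minimize $\theta_N+\frac\gamma2\|\cdot-z\|$ over $C$. Then

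$$
\|z_1-z\|\le2\gamma^{-1}\theta_N(z),\qquad\theta_N(z_1)\le\theta_N(z).
$$

Suppose $\theta_N(z_1)>0$. Let $(y',v)$ be a point of $\operatorname{gph}\mathcal N_{\Gamma_N}$ nearest to $(y_1,-F_N(z_1))$, and put

$$
(w,-u)=\big(y_1-y',\,-F_N(z_1)-v\big)/\theta_N(z_1).
$$

This is a unit proximal normal, so $w\in\mathcal R_{g_N}(y',v)(u)$ by Proposition 2.4. The point $z_1$ remains a minimizer when $\theta_N$ is replaced by its majorant $(\tilde x,\tilde y)\mapsto\|(\tilde y-y',-F_N(\tilde x,\tilde y)-v)\|$. This majorant is smooth near $z_1$, with gradient $\nabla F_N(z_1)^Tu+(0,w)$ at $z_1$. Fermat's rule then bounds the distance in (i) by $\gamma/2$, a contradiction. Hence $z_1\in\Xi_N$, and (ii) holds after shrinking $U$ and increasing $N_0$. ∎

**Theorem 3.3.** *On $\Omega_0$, let (Q) hold at $\bar z\in\Xi$. For large $N$, every local weakly Pareto solution of (P$_N$) in a fixed neighborhood of $\bar z$ is $0$-stationary with $\mathcal Q_N=D^*\mathcal N_{\Gamma_N}$, and hence with $\mathcal Q_N=\mathcal R_{g_N}$.*

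*Proof.* Repeat the proof of Theorem 3.1. Lemma 2.2 provides Slater's condition, Lemma 3.2(i) provides the qualification condition, and the sum rule gives $\partial\langle\mu,\phi_N\rangle(z)\subset\mathcal E_N(z,\mu)$. ∎

### 3.3. Convergence of stationary points

The objective is handled by a known graphical law of large numbers [16, 12]. We include a short proof.

**Lemma 3.4.** *(i) Almost surely, whenever $(z_N,\mu_N)\to(z,\mu)$ along a subsequence, the sets $\mathcal E_N(z_N,\mu_N)$ are uniformly bounded and their outer limit lies in $\mathcal E(z,\mu)$.*

*(ii) For fixed $(z,\mu)$, almost surely $\mathcal E_N(z,\mu)\to\mathcal E(z,\mu)$.*

*Proof.* Part (ii) is the Artstein–Vitale theorem [1]. For (i), take a rational vector $e$ and an open ball $U$ in $(z,\mu)$-space with rational center and radius. Put

$$
s_U(e,\xi)=\sup\big\{t^{-1}\langle\mu',\phi(z'+te,\xi)-\phi(z',\xi)\rangle:\ t>0,\ (z',\mu')\in U,\ (z'+te,\mu')\in U\big\}.
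$$

This function is measurable and integrable. Almost surely, the strong law holds for all these countably many functions and for the bounds $\kappa$. This gives boundedness, and it shows that every cluster point $\omega$ satisfies $\langle\omega,e\rangle\le\mathbb E[s_U(e,\xi)]$ whenever $(z,\mu)\in U$.

As $U$ shrinks to $(z,\mu)$, $s_U(e,\xi)$ tends to the Clarke derivative of $\langle\mu,\phi(\cdot,\xi)\rangle$ at $z$ in the direction $e$. By dominated convergence, $\langle\omega,e\rangle$ is at most the support function of the compact convex set $\mathcal E(z,\mu)$ at $e$. ∎

The next assumption is used only for the converse statements.

**Assumption 3.3.** At every $y\in\Gamma$ where LICQ fails, the random vector $(g_i(y,\xi),\nabla g_i(y,\xi))_{i\in I}$ has a finite nonsingular covariance matrix.

For example, it holds if $g_i(y,\xi)=G_i(y)+\xi_{i0}+\langle\xi_i,y\rangle$ and $\xi$ is centered with finite nonsingular covariance. The following lemma shows that such noise selects any independent set of active constraints, and can add a corner with a prescribed normal direction.

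**Lemma 3.5.** *Let Assumption 3.3 hold. Fix $\bar y\in\Gamma$ with active set $I$ and gradients $a_i=\nabla G_i(\bar y)$. Let $L\subset J\subset I$, with $(a_i)_{i\in J}$ linearly independent.*

*(i) Suppose that $J=I$ or that LICQ fails at $\bar y$. Almost surely, along a subsequence, there are $y_N\in\Gamma_N$ with $y_N\to\bar y$ whose active set is exactly $J$.*

*(ii) Suppose that $j\in I\setminus J$ and $a_j=\sum_{i\in J}c_ia_i$. Let $e$ be a unit vector orthogonal to $a_i$, $i\in J$, and put $f_N=g_{N,j}-\sum_{i\in J}c_ig_{N,i}$. Almost surely, along a subsequence, there are $y_N\in\Gamma_N$ with $y_N\to\bar y$ whose active set is exactly $J\cup\{j\}$, and*

$$
\nabla f_N(y_N)\ne0,\qquad \nabla f_N(y_N)/\|\nabla f_N(y_N)\|\to e.
$$

*Proof.* We use an elementary fact. Let $A$ have a right inverse $A^+$ of norm $\alpha$. Suppose that a $C^1$ map $\Theta$ satisfies $\|\nabla\Theta-A\|\le1/(2\alpha)$ on the closed ball of radius $2\alpha\|\Theta(0)\|$ about $0$. Then $\Theta$ has a zero in this ball. Indeed, $\omega\mapsto\omega-\Theta(A^+\omega)$ is a contraction of the ball of radius $2\|\Theta(0)\|$.

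We prove (ii) first. Put $t=N^{-1/2}$ and

$$
X_N=Nf_N(\bar y),\qquad Y_N=N\big((g_{N,i}(\bar y))_{i\in I\setminus\{j\}},\ \nabla f_N(\bar y)\big).
$$

This random walk has centered steps. Each step is a surjective linear image of the vector in Assumption 3.3, so its covariance is nonsingular. By Lemma 2.5, almost surely there are $N_1<N_2<\cdots$ such that, for $N=N_k$,

$$
\begin{gathered}
|f_N(\bar y)|\le bt^2,\qquad \|\nabla f_N(\bar y)-kte\|<t,\\
|g_{N,i}(\bar y)|<t\ \ (i\in J),\qquad g_{N,i}(\bar y)<-kt\ \ (i\in I\setminus(J\cup\{j\})).
\end{gathered} \tag{5}
$$

For $N=N_k$ define

$$
\Theta_k(s)=\Big(\big(t^{-1}g_{N,i}(\bar y+ts)\big)_{i\in J},\ \ (kt^2)^{-1}f_N(\bar y+ts)\Big).
$$

By (5), $\Theta_k(0)$ is bounded in $k$. On $\Omega_0$ the Hessians of $g_N$ are uniformly bounded near $\bar y$. Hence, uniformly for bounded $s$,

$$
(kt)^{-1}\nabla f_N(\bar y+ts)=e+O(1/k),\qquad \nabla g_{N,i}(\bar y+ts)\to a_i. \tag{6}
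$$

Thus $\nabla\Theta_k$ converges, uniformly on bounded sets, to the matrix with rows $(a_i)_{i\in J}$ and $e$. This matrix has full row rank, so for large $k$ there are zeros $s_k$ of $\Theta_k$ that form a bounded sequence.

Put $y_N=\bar y+ts_k$. All constraints in $J\cup\{j\}$ vanish at $y_N$. The other constraints in $I$ are at most $(-k+O(1))t<0$, and those outside $I$ are negative by continuity. The assertion about $\nabla f_N(y_N)$ follows from (6).

For (i) with $J=I$, apply the elementary fact to $s\mapsto(g_{N,i}(\bar y+s))_{i\in I}$. If LICQ fails, the central limit theorem and the zero–one law give $N_k$ such that $|g_{N,i}(\bar y)|<t$ on $J$ and $g_{N,i}(\bar y)<-kt$ on $I\setminus J$. Repeat the argument above without the last component of $\Theta_k$. If $J$ is empty, take $y_N=\bar y$. ∎

Let $S_\infty$ be the set of limits of sequences $z_k$ such that $z_k$ is $\epsilon_k$-stationary for (P$_{N_k}$), with $N_k\to\infty$ and $\epsilon_k\to0$. This set is closed and contains all cluster points of exact SAA stationary points. We now state the main result.

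**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold. For each of the three choices of $\mathcal Q_N$, the following statements hold almost surely.*

*(i) One has $\limsup_N\operatorname{gph}\mathcal Q_N\subset\operatorname{gph}\mathcal R_G$. Moreover $S_\infty\subset\Xi$, and every point of $S_\infty$ at which (Q) holds is R-stationary.*

*(ii) If Assumption 3.3 also holds, then*

$$
\limsup_N\operatorname{gph}\mathcal Q_N=\operatorname{gph}\mathcal R_G\qquad\text{and}\qquad S_{\mathcal R}\subset S_\infty .
$$

*In particular, $S_\infty=S_{\mathcal R}$ if Assumption 3.3 holds and (Q) holds throughout $\Xi$.*

*Proof.* (i) By Lemma 2.2 and Proposition 2.4, $\mathcal Q_N\subset\mathcal R_{g_N}$ for large $N$. The first inclusion follows from Lemma 2.3.

Let $z_k\to\bar z$ be as in the definition of $S_\infty$, with associated $\mu_k$ and $(y_k',v_k,u_k,w_k)$. Then $(y_k',v_k)\to(\bar y,-\Psi(\bar z))$, so $\bar z\in\Xi$ by Lemma 2.2. If (Q) holds at $\bar z$, Lemmas 3.2(i) and 3.4(i) show that $(u_k,w_k)$ is bounded. Passing to a subsequential limit in (4) gives (3).

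(ii) Let $\mathcal G$ be the outer limit of the sets of quadruples in $\operatorname{gph}\mathcal M_{g_N}$ whose first component satisfies LICQ for $g_N$. By (2), $\mathcal G\subset\limsup_N\operatorname{gph}\mathcal Q_N$. Since $\mathcal G$ is closed and $\operatorname{gph}\mathcal R_G$ is separable, it suffices to show that each fixed $(\bar y,v,u,w)\in\operatorname{gph}\mathcal R_G$ lies in $\mathcal G$ almost surely. Write

$$
w=H_G(\bar y,d)u+\zeta,\qquad d\in\Lambda_G(\bar y,v,u),\qquad\zeta\in T_G^\sharp(\bar y,u).
$$

The symbols $a_i,I,I^0,I^+$ refer to $(G,\bar y,u)$.

*Case 1: $(a_i)_{i\in I^0}$ is independent.* Put $J_0=I^0$. There is a set $J$ with $J_0\subset J\subset I$ such that $(a_i)_{i\in J}$ is independent and

$$
\zeta=\sum_{i\in J_0\cup(J\cap I^+)}\eta_ia_i,\qquad \eta_i\ge0\ \ (i\in J\cap I^+). \tag{7}
$$

Under LICQ take $J=I$. Otherwise apply Carathéodory's theorem in the quotient of $\mathbb R^m$ by $\operatorname{span}\{a_i:i\in J_0\}$.

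Take $y_N$ from Lemma 3.5(i), and write $a_i^N=\nabla g_{N,i}(y_N)$. Then $a_i^N\to a_i$, so LICQ holds at $y_N$ for large $N$. Let $u_N$ be the projection of $u$ onto $\{a_i^N:i\in J_0\}^\perp$. By independence, $u_N\to u$. Put

$$
v_N=\sum_i d_ia_i^N,\qquad\zeta_N=\sum_i\eta_ia_i^N,\qquad w_N=H_{g_N}(y_N,d)u_N+\zeta_N. \tag{8}
$$

Since $L\cup\operatorname{supp}d\subset J_0$, we have $d\in\Lambda_{g_N}(y_N,v_N,u_N)$. For large $N$ we also have $\langle a_i^N,u_N\rangle>0$ on $J\cap I^+$, so $\zeta_N\in T_{g_N}(y_N,u_N)$. Hence $(\bar y,v,u,w)\in\mathcal G$.

*Case 2: $(a_i)_{i\in I^0}$ is dependent.* By (1), $\Lambda_G(\bar y,v,u)$ is a compact polyhedron. Replace $d$ by a vertex that minimizes the linear function $d\mapsto\langle u,H_G(\bar y,d)u\rangle$, and replace $\zeta$ by $w-H_G(\bar y,d)u$. The inequality $\langle\zeta,u\rangle\ge0$ is preserved.

At a vertex, the gradients indexed by $L\cup\operatorname{supp}d$ are independent. Extend this index set to a set $J\subset I^0$ that indexes a basis of $V=\operatorname{span}\{a_i:i\in I^0\}$, and choose $j\in I^0\setminus J$. If $\zeta\in V$, then (7) holds with $J_0=J$, and the construction of Case 1 applies.

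Otherwise

$$
\zeta=\sum_{i\in J}\eta_ia_i+\beta e,\qquad\beta>0,\quad e\perp V,\quad\|e\|=1.
$$

Since $u\perp V$, we have $\langle e,u\rangle\ge0$. For $\epsilon>0$ put $u^\epsilon=u+\epsilon e$, so that $u^\epsilon\perp V$ and $\langle e,u^\epsilon\rangle>0$.

Take $y_N$ from Lemma 3.5(ii), define $a_i^N$ as before, and put $e_N=\nabla f_N(y_N)/\|\nabla f_N(y_N)\|$. For large $N$, the vectors $e_N$ and $(a_i^N)_{i\in J}$ are independent, so LICQ holds at $y_N$. Let $u_N$ be the projection of $u^\epsilon$ onto $\{a_i^N:i\in J\}^\perp$. Then $u_N\to u^\epsilon$, and for large $N$

$$
\langle a_j^N,u_N\rangle=\|\nabla f_N(y_N)\|\,\langle e_N,u_N\rangle>0 .
$$

The vector $e_N$ is a positive multiple of $a_j^N$ plus a linear combination of $(a_i^N)_{i\in J}$. Therefore

$$
\zeta_N:=\sum_{i\in J}\eta_ia_i^N+\beta e_N\in T_{g_N}(y_N,u_N),\qquad\zeta_N\to\zeta .
$$

Defining $v_N$ and $w_N$ as in (8), we obtain $(\bar y,v,u^\epsilon,H_G(\bar y,d)u^\epsilon+\zeta)\in\mathcal G$. The same points $y_N$ serve for every $\epsilon$. Letting $\epsilon\to0$ proves the equality of graphs.

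Finally, fix $\bar z\in S_{\mathcal R}$ with multipliers $\mu,u,w$. Almost surely, $(\bar y,-\Psi(\bar z),u,w)$ is a subsequential limit of points of $\operatorname{gph}\mathcal Q_N$, and $\mathcal E_N(\bar z,\mu)\to\mathcal E(\bar z,\mu)$. Thus (4) holds at $z=\bar z$ along that subsequence, with tolerances tending to zero. Apply this to a countable dense subset of $S_{\mathcal R}$ and use the closedness of $S_\infty$. ∎

**Remark.** Tolerances are needed in the converse. For $\phi=\xi x$ and $F=y-x$, with $\xi$ uniform on $[-1,1]$ and no other constraints, every feasible point of (P) is stationary. Almost surely, no SAA problem has an exact stationary point.

**Remark.** Suppose that, almost surely, the Lipschitz constant of $\phi_N-\Phi$ tends to zero on bounded sets. Tian and Royset [18, Theorem 3.6] prove this under separability or definability assumptions. Then Lemma 3.4 holds with $\partial\langle\mu,\phi_N\rangle$ and $\partial\langle\mu,\Phi\rangle$ in place of $\mathcal E_N$ and $\mathcal E$. Theorem 3.6 therefore holds with the same replacements.

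We now determine when the conclusion of [13] survives. Say that the active gradients at $\bar y\in\Gamma$ are in *general position* if the following holds:

> Whenever $L\subset J\subset I$ and $(a_i)_{i\in J}$ is linearly dependent, this family spans either $\mathbb R^m$ or a hyperplane that has active gradients strictly on both sides.

LICQ implies this property. It also holds whenever any $m$ of the active gradients are independent, however many constraints are active. The vertices of the octahedron in $\mathbb R^3$ are an example.

**Theorem 3.7.** *Let $G$ be admissible and satisfy Slater's condition, and let $\bar y\in\Gamma$. The following are equivalent.*

*(a) The active gradients at $\bar y$ are in general position.*

*(b) $\mathcal R_G(\bar y,v)=\mathcal M_G(\bar y,v)$ for all $v$.*

*(c) For every problem (P) satisfying Assumption 3.1 with $\mathbb E[g]=G$, the following holds almost surely. Every cluster point $(\bar x,\bar y)$ of $0$-stationary points of (P$_N$), with $\mathcal Q_N=\mathcal M_{g_N}$, is M-stationary provided that (Q) holds there.*

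*Proof.* (a)⇒(b). We need only consider $u$ for which $L\subset I^0$ and $(a_i)_{i\in I^0}$ is dependent. If this family spans $\mathbb R^m$, then $u=0$ and $T_G=T_G^\sharp=\mathbb R^m$. Otherwise it spans a hyperplane with active gradients on both sides. Then $I^0\ne I$, so $u\neq0$, the hyperplane is $u^\perp$, and $I^+\neq\emptyset$. Hence $T_G$ is the half-space $T_G^\sharp$.

(b)⇒(c). This follows from Theorem 3.6(i).

(c)⇒(a). Suppose that $J$ violates general position, and put $V=\operatorname{span}\{a_i:i\in J\}$. We choose a nonzero $u\perp V$ as follows.

- If $V$ is a hyperplane, choose $u$ with $\langle a_i,u\rangle\le0$ for all $i\in I$. Then $T_G(\bar y,u)=V$.
- If $V$ has codimension at least two, choose $u$ with $\langle a_i,u\rangle\ne0$ whenever $a_i\notin V$. Then $T_G(\bar y,u)\cap u^\perp=V\ne u^\perp$.

In both cases there is $\zeta\notin T_G(\bar y,u)$ with $\langle\zeta,u\rangle\ge0$. Since $(a_i)_{i\in L}$ is independent, there is a relation $\sum_{i\in J}c_ia_i=0$ with $c_j=1$ for some $j\le q$.

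Let $\xi$ be uniform on $[-1,1]$, $n=m$, $C=\mathbb R^{2m}$ and $F=y-x$. Let every objective equal $\langle u,x-y\rangle-\langle\zeta,y\rangle$. Put

$$
g_j(y,\xi)=G_j(y)+\xi\langle\zeta,y-\bar y\rangle,\qquad g_i=G_i\ \ (i\ne j).
$$

Then (Q) holds. At $\bar z=(\bar y,\bar y)$ the stationarity equation forces the multipliers to be $(u,\zeta)$. By (1), $\Lambda_G(\bar y,0,u)=\{0\}$, so $\mathcal M_G(\bar y,0)(u)=T_G(\bar y,u)$. Thus $\bar z$ is not M-stationary.

Almost surely, the sample mean $t$ of $\xi$ is positive for infinitely many $N$. For those $N$,

$$
\langle\nabla g_{N,j}(\bar y),u\rangle=t\langle\zeta,u\rangle\ge0,\qquad \zeta=t^{-1}\sum_{i\in J}c_i\nabla g_{N,i}(\bar y)\in T_{g_N}(\bar y,u).
$$

So $\bar z$ is $0$-stationary for infinitely many SAA problems, contrary to (c). ∎

The hypotheses of [13, Theorem 3.5] imply Assumptions 3.1 and 3.2 and general position. At interior points of $C$ they also imply (Q). At such points that theorem is therefore a special case of Theorems 3.6(i) and 3.7.

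### 3.4. Convergence of locally optimal solutions

Even strict local solutions of (P$_N$) can converge to points that are neither M-stationary nor critical (Example 4.1). We show that such solutions are optimal only in very small neighborhoods. Put

$$
\rho_N=(\log\log N/N)^{1/4}.
$$

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, with square integrable bounds $\kappa$. Then the following holds almost surely. Suppose that, along a subsequence, $z_N\in\Xi_N$ is weakly Pareto optimal for $\phi_N$ on $\Xi_N\cap B(z_N,r_N)$, with*

$$
z_N\to\bar z,\qquad r_N/\rho_N\to\infty .
$$

*Then $\bar z\in\Xi$. If (Q) holds at $\bar z$, then $\bar z$ is critical for (P).*

*Proof.* Consider a random function on a compact Euclidean ball whose supremum norm and Lipschitz constant are square integrable. It satisfies the central limit theorem in the space of continuous functions, and hence the bounded law of the iterated logarithm [8, Chapters 8, 10 and 14]. Consequently, almost surely, on every ball $D$,

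$$
\sup_D\|\phi_N-\Phi\|+\sup_D\|F_N-\Psi\|+\sup_D\|g_N-G\|=O(\rho_N^2), \tag{9}
$$

where $g_N$ and $G$ are regarded as functions of $z$. We work on this event intersected with $\Omega_0$. Feasibility of $\bar z$ follows from Lemma 2.2. Replacing $r_N$ by $\min\{r_N,\rho_N^{1/2}\}$, we may assume $r_N\to0$.

By (9) and Lemma 2.2, the projections onto $\Gamma_N$ and $\Gamma$ differ by $O(\rho_N)$ on bounded sets. Hence $\theta_N(z)=O(\rho_N)$ uniformly for $z\in\Xi$ near $\bar z$, and $\theta_\infty(z_N)=O(\rho_N)$. Lemma 3.2(ii) then gives a constant $c$ and points $\hat z_N\in\Xi$ such that, for large $N$,

$$
\|\hat z_N-z_N\|\le c\rho_N,\qquad\operatorname{dist}(z,\Xi_N)\le c\rho_N\quad(z\in\Xi\text{ near }\bar z).
$$

Put $\psi_N(z)=\max_j(\Phi_j(z)-\Phi_j(\hat z_N))$ and $D_N=\{z\in\Xi:\|z-\hat z_N\|\le r_N/2\}$. For $z\in D_N$ choose $z'\in\Xi_N$ with $\|z'-z\|\le c\rho_N$. For large $N$ we have $z'\in B(z_N,r_N)$, so $\phi_{N,j}(z')\ge\phi_{N,j}(z_N)$ for some $j$. By (9) and the Lipschitz continuity of $\Phi$, there is $c_1>0$ with

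$$
\psi_N\ge-c_1\rho_N\quad\text{on }D_N .
$$

We now argue as in Ekeland's principle. Let $\epsilon_N=4c_1\rho_N/r_N\to0$, and let $\tilde z_N$ minimize $\psi_N+\epsilon_N\|\cdot-\hat z_N\|$ over $D_N$. Since $\psi_N(\hat z_N)=0$, we have $\|\tilde z_N-\hat z_N\|\le r_N/4$. Thus $\tilde z_N$ is a local minimizer over $\Xi$. As in Theorem 3.1, there are $\mu_N\in\Delta$ with

$$
\operatorname{dist}\big(0,\ \partial\langle\mu_N,\Phi\rangle(\tilde z_N)+\mathcal N_\Xi(\tilde z_N)\big)\le\epsilon_N .
$$

The subgradients are bounded and $\tilde z_N\to\bar z$. Both mappings in this formula have closed graphs, so a subsequential limit shows that $\bar z$ is critical. ∎

This theorem uses neither general position nor Assumption 3.3. Its conclusion involves the subdifferential of the expectation itself, without any regularity or definability of the Lipschitz objectives.

## 4. Examples

Throughout this section, $\xi$ is uniform on a symmetric interval and has variance $\sigma^2>0$. Its sample mean is denoted by $t$.

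The first two examples have $n=1$, $m=2$, $C=\mathbb R^3$ and

$$
\phi=(4y_1-x,\ 5y_1-x),\qquad F=y-(x,1),\qquad g_1=y_2+y_1^2,\qquad g_2=y_2+\vartheta(y_1)+\xi ,
$$

for a convex function $\vartheta$. Assumptions 3.1 and 3.2 and condition (Q) hold. With $b_t(s)=\max\{s^2,\vartheta(s)+t\}$, the set $\Xi_N$ is the curve

$$
y=(s,-b_t(s)),\qquad x\in s+(1+b_t(s))\,\partial b_t(s). \tag{10}
$$

In both examples $b_0$ is $C^2$ near $0$, with $b_0(0)=b_0'(0)=0$ and $b_0''(0)=2$. Thus $\Xi$ is a $C^1$ curve near the origin, with tangent $(3,1,0)$ there. Both objectives have positive derivative in this direction, so the origin is not critical.

The weighted objective is $\alpha y_1-x$ with $\alpha\in[4,5]$. At the origin, the stationarity equation and the requirement $\Lambda_G\neq\emptyset$ force $u=(-1,0)$ and $w=(1-\alpha,0)$. Here $T_G=\{0\}\times\mathbb R$, and the first coordinate of $H_Gu$ lies in $[-2,0]$. Hence the origin is not M-stationary. It is R-stationary, because $T_G^\sharp=\{\zeta:\zeta_1\le0\}$.

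**Example 4.1 (failure along the whole sequence).** Take $\vartheta(s)=s^2+s^3+s^4$. For small $t\ne0$, the equation $s^3+s^4+t=0$ has a root $s_t\neq0$ that tends to zero with $t$. The function $b_t$ has a kink at $s_t$. By (10), $y$ is constant on a nondegenerate interval of values of $x$, and both objectives decrease on that interval. Just to its right, $dx/ds$ is close to $3$, so both objectives increase.

The right endpoint is therefore a strict local minimizer of both objectives. Almost surely, these local solutions exist for all large $N$ and converge to the origin.

**Example 4.2 (sharpness of the radius).** Take $\vartheta=0$. For small $t>0$ put $\tau=\sqrt t$ and $x_N=3\tau+2\tau^3$. By (10), $y=(\tau,-t)$ for $x\in[\tau,x_N]$, and the first objective decreases on this interval. For $x\ge x_N$ we have $x=3s+2s^3$ with $s\ge\tau$. The first objective then equals $s-2s^3$, which increases for small $s$.

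Thus $z_N=(x_N,\tau,-t)$ is weakly Pareto optimal on $\Xi_N\cap B(z_N,2\tau)$. By the law of the iterated logarithm, almost surely $t\ge\sigma\rho_N^2$ for infinitely many $N$. Along this subsequence the radius is at least $2\sqrt\sigma\,\rho_N$, while $z_N$ tends to the noncritical origin. Since $\sigma$ is arbitrary, there is no universal constant $c$ for which $r_N\ge c\rho_N$ can replace $r_N/\rho_N\to\infty$ in Theorem 3.8.

**Example 4.3 (the remaining hypotheses).** Let $n=m=1$.

Slater's condition cannot simply be dropped. Take $C=\mathbb R^2$, $g=\xi y$, $F=y-1$ and $\phi=x^2$. Then $\Xi=\mathbb R\times\{1\}$. Whenever $t>0$, the origin is a global solution and a stationary point of (P$_N$), although it is infeasible for (P).

Condition (Q) cannot be replaced by the rank condition of [13] at boundary points of $C$. Take $\Gamma=\mathbb R$, $C=\{y\ge x^2\}$, $F=y-\xi$ and $\phi=x$. The data may be cut off away from the origin to make them bounded. The Jacobian $\nabla\Psi=(0,1)$ has full row rank. For $t>0$, the point $(-\sqrt t,t)$ is stationary for (P$_N$). These points cluster at the origin, where $\mathcal N_C=\{0\}\times\mathbb R_-$ and the first coordinate of (3) reads $0=1$.
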